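\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\N{{\rm N}}
\def\dd{{\rm d}}
\def\pr{{\rm pr}}
\def\true{{\rm true}}
\def\arr{\rightarrow}
\def\hatt{\widehat}
\def\eps{\varepsilon}
\def\half{\tfrac12}
\def\rootn{\sqrt{n}}
\def\sumin{\sum_{i=1}^n}
\def\midd{\,|\,}
\def\calE{{\mathcal E}}
\def\calX{{\mathcal X}}

\numberwithin{equation}{section}

\title[A short proof for jump regression models]
{A short proof of the limit theorem \\ for jump regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study least squares fitting of a step function with $d$ windows
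to data $y_i=m(x_i)+\eps_i$ with random covariates, where the true
curve has jumps but need not be flat between them. We give a short
and complete proof that the break point estimators converge at rate
$n$ to maximisers of compound Poisson processes, jointly with normal
limits at rate $\rootn$ for the levels and the spread. The errors
are attached to the covariates by rank. One inequality then shows
that the ranks of the estimated break points are, with probability
tending to one, equal to the minimisers of random walks that do not
depend on $n$. No preliminary rate of convergence, maximal inequality,
tightness criterion or argmax theorem is needed. Process convergence
of the criterion function follows from the same inequality.
\end{abstract}

\maketitle

\section{Introduction}
\label{section:intro}

Suppose pairs $(x_i,y_i)$ are observed, with $x_i$ in the unit
interval and
\begin{equation}
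\label{eq:data}
y_i=m(x_i)+\eps_i\quad\text{for }i=1,\ldots,n.
\end{equation}
Break points $0\le\gamma_1\le\cdots\le\gamma_{d-1}\le1$, where
$d\ge2$, cut the interval into windows $G_1(\gamma)=(0,\gamma_1]$,
$G_2(\gamma)=(\gamma_1,\gamma_2]$, \dots,
$G_d(\gamma)=(\gamma_{d-1},1]$. The jump regression model with
parameter $\theta=(\gamma,a)$ has $m(x,\theta)=a_j$ on $G_j(\gamma)$,
and it is fitted by minimising
\[
Q_n(\theta)=\sumin\{y_i-m(x_i,\theta)\}^2 .
\]
The main result of \citet[Sections 3--5]{GHH26}, on which their
confidence intervals and information criteria rest, is the joint limit
distribution of the resulting estimators and of the localised
criterion, both under and outside model conditions. They sketch the
proof, and point out that it needs a tightness argument and an
extension of the argmax theorem of \citet{SeijoSen11b}, neither of
which they supply. The purpose of this article is to prove the result
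by a route on which these steps do not arise.

The idea is easiest to see with two windows. Keep the levels $a$ fixed,
and move the break point from its target $\gamma_0$ across $|k|$
observations, with the sign of $k$ giving the direction. The change in
$Q_n$ is a sum of $|k|$ terms. If $\theta$ is near its target, this
sum is within $\eta|k|$ of a two-sided random walk $S(k)$, with $\eta$
small, simultaneously for all the $k$ concerned. The walk grows
linearly and lives on the integers, so a perturbation of this size
cannot move its minimiser at all. Consistency alone therefore
identifies the two neighbouring covariates between which the estimated
break point falls.

The theorem is stated in Section \ref{section:model}, and consistency
is shown in Section \ref{section:consistency}. The argument just
outlined is carried out in Section \ref{section:walk}, directly for
$d$ windows and without assuming the model to be correct. In Section
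\ref{section:limits} the limit distributions are read off. Beyond
basic facts on convergence in distribution, we use only the strong law
of large numbers, the Poisson limit for multinomial counts and
Lindeberg's central limit theorem. Section \ref{section:ajic} records
consequences for the log-likelihood, and Section
\ref{section:concluding} has some concluding remarks.

Limit laws of this kind have a long history, and it is the proof that
we put forward as new. For deterministic designs the random walk limit
goes back to \citet{Hinkley70}, and \citet{YaoAu89} treated least
squares with several jumps, assuming six moments. Their separate proof
of the rate already applies the strong law to averages running
outwards from a true break, as we do; see the account in
\citet[Section 3.2]{FearnheadFryzlewicz24}.

For random designs and a single break, compound Poisson limits are
found in \citet{Chan93}, \citet{Kouletal03},
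\citet[Section 14.5.1]{Kosorok08}, \citet{Lanetal09} and
\citet{SeijoSen11a,SeijoSen11b}. Several breaks are handled by
\citet{Ciuperca07} and \citet{LiLing12}, and misspecified models by
\citet{Yu19} and \citet{FergerRosar25}, whose application to step
functions is the closest to our setting. Several of these works cover
more general models than ours. The established method has three stages
after consistency. One proves the rates by uniform bounds on empirical
processes, then proves weak convergence of the localised criterion in
a Skorokhod space, and finally applies an argmax theorem adapted to
limits with flat stretches. In \citet{Lanetal09} and
\citet{SeijoSen11b} the last stage also requires joint convergence
with a pure jump process. Even for processes indexed by the integers,
as in \citet{Ferger04}, stochastic boundedness of the estimator is
established separately. Here Lemmas \ref{lemma:walk} and
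\ref{lemma:exact} replace the first and third stages, and only
finite-dimensional convergence remains of the second.

Our devices have relatives elsewhere. Conditional independence of
responses ordered by their covariates is the starting point of
\citet{Bhattacharya74}. Stability of sharp minima is a familiar
principle in optimisation \citep{Polyak87}, and \citet{HjortPollard93}
avoid rate calculations for convex criteria by comparing an
approximation error with the margin at the minimum. Our argument for
asymptotic independence is the mixing argument of \citet{Renyi58}.

\section{The multi-windows model and its limits}
\label{section:model}

\subsection{Assumptions and least false parameters}

We use the setting of \citet{GHH26}, except that the errors need not
be normal.

\begin{assumption}
\label{assumption:data}
The $x_i$ are i.i.d.\ with distribution function $F$ and a density
$f$ that is positive on the unit interval, and $\int m^2\,\dd F$ is
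finite. The $\eps_i$ are i.i.d.\ and independent of the $x_i$, with a
continuous distribution, mean zero and finite variance
$\sigma_\true^2$.
\end{assumption}

\begin{assumption}
\label{assumption:jumps}
The function $R(\theta)=\int\{m(x)-m(x,\theta)\}^2\,\dd F(x)$ has a
unique minimiser $\theta_0=(\gamma_0,a_0)$. At each $\gamma_{0,j}$,
$F$ has derivative $\lambda_j=f(\gamma_{0,j})$, $m$ has finite
one-sided limits, and the numbers
\begin{align*}
c_{j,1}&=\{m(\gamma_{0,j}-)-a_{0,j+1}\}^2-\{m(\gamma_{0,j}-)-a_{0,j}\}^2,\\
c_{j,2}&=\{m(\gamma_{0,j}+)-a_{0,j}\}^2-\{m(\gamma_{0,j}+)-a_{0,j+1}\}^2
\end{align*}
are positive.
\end{assumption}

By uniqueness no window $G_j(\gamma_0)$ is empty, so its probability
$p_j$ is positive. Also, $\Delta_j=a_{0,j+1}-a_{0,j}$ is nonzero. If
$m$ is itself a step function with $d-1$ jumps, then uniqueness and
positivity are automatic, with $c_{j,1}=c_{j,2}=\Delta_j^2$.

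Let $\hatt\theta=(\hatt\gamma,\hatt a)$ be any measurable minimiser of
$Q_n$, with no restriction on levels or window lengths, and let
$\hatt\sigma^2=Q_n(\hatt\theta)/n$. The criterion is unchanged when
$\hatt\gamma_j$ moves between two consecutive covariates, and we write
$[\hatt\gamma_j^-,\hatt\gamma_j^+)$ for the gap that contains it. The
least false parameter $\theta_{0,n}=(\gamma_{0,n},a_{0,n})$ for the
observed design is the least squares fit to the noiseless responses
$m(x_i)$. The corresponding spread parameters are given by
\[
\sigma_{0,n}^2=\sigma_\true^2
   +n^{-1}\sumin\{m(x_i)-m(x_i,\theta_{0,n})\}^2
\quad\text{and}\quad
\sigma_0^2=\sigma_\true^2+R(\theta_0).
\]
If the model is correct, then $a_{0,n}=a_0$ and
$\sigma_{0,n}=\sigma_\true$ as soon as each true window contains an
observation.

\subsection{The $H_n$ process and the limit variables}

The localised criterion is
\[
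H_n(s,t)=Q_n(\gamma_0+s/n,a_{0,n}+t/\rootn)-Q_n(\gamma_0,a_{0,n}).
\]
To describe its limit, take an array
$\calE=(\eps_{j,i}\colon 1\le j\le d-1,\ i\in\mathbb Z)$ of
independent copies of $\eps_1$, and form the two-sided random walks
\begin{equation}
\label{eq:walk}
S_j(l)=\begin{cases}
\sum_{i=1}^{l}(c_{j,2}+2\Delta_j\eps_{j,i})&\text{if }l\ge0,\\[2pt]
\sum_{i=l+1}^{0}(c_{j,1}-2\Delta_j\eps_{j,i})&\text{if }l<0.
\end{cases}
\end{equation}
Independently of these and of each other, take Poisson processes on
the line with intensities $\lambda_j$ and points
$\cdots<\xi_{j,0}<0<\xi_{j,1}<\cdots$. Let $K_j(s)=l$ on
$[\xi_{j,l},\xi_{j,l+1})$, and define the compound Poisson processes
\[
M_j(s)=-\half S_j(K_j(s)).
\]
For normal errors these are right-continuous versions of the processes
$\sigma_\true|\Delta_j|W_j^*-\half c_jN_j^*$ of \citet{GHH26}, with
$N_j^*=|K_j|$.

Next, with $\rho(x)=m(x)-m(x,\theta_0)$, let $\psi(x,\eps)$ be the
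vector with components
\[
\eps\,I\{x\in G_j(\gamma_0)\}\ \text{ for }j=1,\ldots,d,
\quad\text{and}\quad
\{\eps^2-\sigma_\true^2+2\rho(x)\eps\}/\sigma_0^2 .
\]
Let $Z=(V_1,\ldots,V_d,W)$ be a zero-mean normal vector with the
covariance matrix of $\psi(x_1,\eps_1)$, independent of $(\xi,\calE)$.
If $\E\,\eps_1^4$ is infinite, the last component of $\psi$ and of $Z$
is omitted throughout. The $V_j$ are independent, with variances
$\sigma_\true^2p_j$. Since $\rho$ has $F$-integral zero over each
window, $W$ is independent of them when $\E\,\eps_1^3=0$.

\begin{theorem}
Under Assumptions \ref{assumption:data} and \ref{assumption:jumps},
the set where $M_j$ is maximal is almost surely a single bounded
interval $[\hatt s_j^-,\hatt s_j^+)$, and the following limits hold
jointly.
\begin{enumerate}
\item[(i)] For $j=1,\ldots,d-1$,
\[
\bigl(n(\hatt\gamma_j^--\gamma_{0,j}),\,
      n(\hatt\gamma_j^+-\gamma_{0,j})\bigr)
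\arr_d(\hatt s_j^-,\hatt s_j^+).
\]
\item[(ii)] For $j=1,\ldots,d$,
$\rootn(\hatt a_j-a_{0,n,j})\arr_d V_j/p_j\sim\N(0,\sigma_\true^2/p_j)$.
\item[(iii)] In the Skorokhod space $D([-r,r]^{2d-1})$, for any $r>0$,
\[
H_n(s,t)\arr_d H(s,t)
=\sum_{j=1}^d(p_jt_j^2-2V_jt_j)-2\sum_{j=1}^{d-1}M_j(s_j).
\]
Also, $Q_n(\hatt\theta)-Q_n(\gamma_0,a_{0,n})\arr_d\min H$, the
minimum being over all $(s,t)$.
\item[(iv)] If $\E\,\eps_1^4$ is finite,
$\rootn(\hatt\sigma-\sigma_{0,n})\arr_d\half\sigma_0W$.
\end{enumerate}
In particular, for normal errors the $2d$ estimators are
asymptotically independent.
\end{theorem}

The topology in (iii) is that of \citet{Neuhaus71}. Functions converge
in it when they converge uniformly after increasing homeomorphisms of
the separate coordinates that tend uniformly to the identity.

\begin{remark}
\label{remark:compare}
Three details matter for a comparison with \citet{GHH26}. First, both
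the midpoint and the smallest maximiser are used there. Part (i)
covers either convention, applied alike to the estimator and to its
limit. Second, $c_{j,1}$ belongs to negative $s$, as in their Lemma 2;
the labels are interchanged in some later formulae. Third, for normal
errors
\[
\Var\,W=\{2\sigma_\true^4+4\sigma_\true^2R(\theta_0)\}/\sigma_0^4
       =2\{1-R(\theta_0)^2/\sigma_0^4\},
\]
so the value 2 used there is exact only under model conditions.
\end{remark}

\section{Consistency}
\label{section:consistency}

The only delicate point is that a fitted window may be very thin and
have a very large level. As we need only a lower bound on $Q_n$, such
windows can be discarded.

\begin{lemma}
\label{lemma:consistency}
Both $\hatt\theta$ and $\theta_{0,n}$ tend to $\theta_0$ in
probability.
\end{lemma}

\begin{proof}
Almost surely, for $q=0,1,2$ and uniformly in $u$,
\begin{equation}
\label{eq:uniform}
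n^{-1}\sumin y_i^q\,I\{x_i\le u\}\arr\E\,y_1^q\,I\{x_1\le u\}.
\end{equation}
Indeed, the positive and negative parts of $y_i^q$ give monotone
functions of $u$ with continuous limits, so the strong law at rational
$u$ suffices. Fix such an outcome, and a subsequence along which
$\hatt\gamma$ converges, to $\gamma'$ say.

If $G_j(\gamma')$ is not empty, (\ref{eq:uniform}) shows that the
window average $\hatt a_j$ has a finite limit $a_j'$, and that the
contribution of window $j$ to $Q_n(\hatt\theta)/n$ tends to
$\E\,(y_1-a_j')^2I\{x_1\in G_j(\gamma')\}$. If $G_j(\gamma')$ is
empty, put $a_j'=0$ and bound the contribution below by zero. Summing
gives
\[
\sigma_\true^2+R(\gamma',a')\le\liminf Q_n(\hatt\theta)/n
\le\lim Q_n(\theta_0)/n=\sigma_\true^2+R(\theta_0).
\]
Hence $(\gamma',a')=\theta_0$. So no limit window is empty, and
$\hatt\theta\arr\theta_0$ along the subsequence. As $\hatt\gamma$ lies
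in a compact set, the whole sequence converges. The same argument with
zero errors applies to $\theta_{0,n}$.
\end{proof}

\section{The break points: reduction to fixed random walks}
\label{section:walk}

\subsection{Attaching the errors by rank}

For each $j$, number the ordered covariates starting from
$\gamma_{0,j}$, as
\[
\cdots<x_{j,-1}<x_{j,0}<\gamma_{0,j}<x_{j,1}<x_{j,2}<\cdots.
\]
Ties have probability zero and are ignored, and the list is continued
with zeros on the left and ones on the right when the sample runs out.
The $x_{j,i}$ depend on $n$, and for fixed $i$ they tend almost surely
to $\gamma_{0,j}$, since $f$ is positive.

Cut the unit interval into fixed intervals $J_1,\ldots,J_{d-1}$, with
$\gamma_{0,j}$ interior to $J_j$. Take the array $\calE$ independent
of the covariates, and \emph{give the covariate $x_{j,i}$ the error
$\eps_{j,i}$ whenever it lies in $J_j$}. Given the design, distinct
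observations receive distinct entries of $\calE$, so for each $n$ the
data have the distribution prescribed by (\ref{eq:data}). The theorem
and Lemma \ref{lemma:consistency} concern only these distributions,
and from now on we use this version of the data.

\subsection{The basic inequality}

With $F_n$ the empirical distribution function of the covariates, let
$k(\gamma)\in\mathbb Z^{d-1}$ have components
\[
k_j(\gamma)=n\{F_n(\gamma_j)-F_n(\gamma_{0,j})\}.
\]
This is the signed number of observations crossed on the way from
$\gamma_{0,j}$ to $\gamma_j$, and it equals $l$ when
$x_{j,l}\le\gamma_j<x_{j,l+1}$. For $k\in\mathbb Z^{d-1}$ write
$|k|=\sum_j|k_j|$ and $S(k)=\sum_jS_j(k_j)$. Distances between
parameters are measured in the maximum norm. Fix $\delta_0>0$ so small
that each $[\gamma_{0,j}-\delta_0,\gamma_{0,j}+\delta_0]$ is interior
to $J_j$, with $m$ bounded on it.

\begin{lemma}
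\label{lemma:walk}
There are random variables $\eta(\delta)$, not depending on $n$ and
tending almost surely to zero as $\delta\arr0$, such that
\[
\bigl|Q_n(\gamma,a)-Q_n(\gamma_0,a)-S(k(\gamma))\bigr|
\le\eta(\delta)\,|k(\gamma)|
\]
for all $n$ and all $(\gamma,a)$ within distance $\delta\le\delta_0$
of $\theta_0$.
\end{lemma}

\begin{proof}
Moving break $j$ from $\gamma_{0,j}$ to $\gamma_j$ transfers
$|k_j(\gamma)|$ observations between windows $j$ and $j+1$, namely
those whose indices occur in the sum $S_j(k_j(\gamma))$. Transferring
$x_{j,i}$ changes $Q_n$ by
\[
\pm\bigl[\{m(x_{j,i})-a_j\}^2-\{m(x_{j,i})-a_{j+1}\}^2\bigr]
\pm2(a_{j+1}-a_j)\eps_{j,i},
\]
with plus signs for $i\ge1$ and minus signs for $i\le0$. Compare this
with (\ref{eq:walk}). Since $m$ has one-sided limits, the first term
differs from $c_{j,2}$, respectively $c_{j,1}$, by at most a
non-random $\omega(\delta)$ that tends to zero with $\delta$. In the
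second term, $2(a_{j+1}-a_j)$ is within $4\delta$ of $2\Delta_j$ and
is the same for all $i$. By the strong law there is an almost surely
finite $L$ with
\[
|\eps_{j,1}+\cdots+\eps_{j,l}|\le Ll
\quad\text{and}\quad
|\eps_{j,0}+\cdots+\eps_{j,1-l}|\le Ll
\]
for all $j$ and all $l\ge1$. Summing over the transferred observations
gives the claim, with $\eta(\delta)=\omega(\delta)+4L\delta$.
\end{proof}

\subsection{The sharp minimum}

By the strong law again, almost surely
\begin{equation}
\label{eq:growth}
\liminf_{|k|\arr\infty}S(k)/|k|\ge\min_j\min(c_{j,1},c_{j,2})>0.
\end{equation}
For $k\ne k'$, the difference $S(k)-S(k')$ contains some $\eps_{j,i}$
with a nonzero coefficient, and so is almost surely nonzero. Hence $S$
has a unique minimiser $k^*$, and $M_j$ is maximal exactly on
\begin{equation}
\label{eq:argmax}
[\hatt s_j^-,\hatt s_j^+)=[\xi_{j,k_j^*},\,\xi_{j,k_j^*+1}).
\end{equation}
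Moreover, almost surely
\begin{equation}
\label{eq:sharp}
\beta=\inf_{k\ne k^*}\frac{S(k)-S(k^*)}{|k|+|k^*|}>0,
\end{equation}
because each ratio is positive, and by (\ref{eq:growth}) all but
finitely many exceed a positive constant.

\begin{lemma}
\label{lemma:exact}
With probability tending to one, $k(\hatt\gamma)=k^*$ and
$k(\gamma_{0,n})=0$.
\end{lemma}

\begin{proof}
Put $\hatt k=k(\hatt\gamma)$ and $\gamma_j^*=x_{j,k_j^*}$. Since $k^*$
does not depend on $n$, we have $\gamma^*\arr\gamma_0$. Fix
$\delta\le\delta_0$. By Lemma \ref{lemma:consistency}, with
probability tending to one both $(\hatt\gamma,\hatt a)$ and
$(\gamma^*,\hatt a)$ are within $\delta$ of $\theta_0$. Then
$k(\gamma^*)=k^*$, and Lemma \ref{lemma:walk} gives
\[
0\ge Q_n(\hatt\gamma,\hatt a)-Q_n(\gamma^*,\hatt a)
\ge S(\hatt k)-S(k^*)-\eta(\delta)\,(|\hatt k|+|k^*|).
\]
By (\ref{eq:sharp}), either $\hatt k=k^*$ or $\eta(\delta)\ge\beta$.
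Thus $\limsup_nP(\hatt k\ne k^*)\le P\{\eta(\delta)\ge\beta\}$, which
tends to zero with $\delta$. With zero errors, (\ref{eq:sharp}) holds
with $k^*=0$, and the same argument gives the claim for
$\gamma_{0,n}$.
\end{proof}

\section{The limit distributions}
\label{section:limits}

It remains to find the joint behaviour of $k^*$, the rescaled
covariates $\xi_{n,j,i}=n(x_{j,i}-\gamma_{0,j})$, and the sums
\[
Z_n=(V_{n,1},\ldots,V_{n,d},W_n)=n^{-1/2}\sumin\psi(x_i,\eps_i).
\]
Arrays are given the product topology, for which convergence in
distribution is the same as convergence of the finite-dimensional
distributions. We write
$K_{n,j}(s)=n\{F_n(\gamma_{0,j}+s/n)-F_n(\gamma_{0,j})\}$, which
equals $l$ on $[\xi_{n,j,l},\xi_{n,j,l+1})$.

\begin{lemma}
\label{lemma:joint}
We have $(\xi_n,\calE,k^*,Z_n)\arr_d(\xi,\calE,k^*,Z)$.
\end{lemma}

\begin{proof}
The numbers of covariates in finitely many disjoint intervals
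$(\gamma_{0,j}+s/n,\gamma_{0,j}+s'/n]$ are multinomial, with means
tending to $\lambda_j(s'-s)$, and so converge to independent Poisson
variables. Thus the finite-dimensional distributions of the $K_{n,j}$
converge jointly to those of the $K_j$. For large $n$,
$\xi_{n,j,i}\le s$ is equivalent to $K_{n,j}(s)\ge i$, and likewise in
the limit. Hence $\xi_n\arr_d\xi$.

Given the sequence $\calX$ of covariates, the terms of $Z_n$ are
independent with mean zero. By the strong law for the $x_i$, the
averages of their conditional covariance matrices converge to the
covariance matrix of $Z$. Similarly, the averages of
$\E(\|\psi\|^2I\{\|\psi\|>B\}\midd x_i)$ converge to limits that
vanish as $B\arr\infty$, which gives Lindeberg's condition. So
$\E\{h(Z_n)\midd\calX\}\arr\E\,h(Z)$ almost surely, for each bounded
Lipschitz function $h$.

Now let $Y$ be a bounded function of finitely many entries of $\calE$.
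The terms of $Z_n$ that carry these entries are of the form
$n^{-1/2}\psi(x_{j,i},\eps_{j,i})$ and tend to zero, as $m$ is bounded
near $\gamma_{0,j}$. Given $\calX$, the other terms are independent of
$Y$. Therefore $\E\{Yh(Z_n)\midd\calX\}\arr_\pr\E\,Y\,\E\,h(Z)$. Since
$\xi_n$ is a function of $\calX$, it follows that
\[
\E\{g(\xi_n)\,Y\,h(Z_n)\}\arr\E\,g(\xi)\;\E\,Y\;\E\,h(Z)
\]
for bounded continuous $g$. By approximation in $L^1$ this extends to
every bounded measurable function $Y$ of $\calE$, and so to functions
of $(\calE,k^*)$. Taking $g$, $Y$ and $h$ to be complex exponentials
in finitely many coordinates completes the proof.
\end{proof}

\begin{proof}[Proof of the theorem]
We express each quantity through $(\xi_n,\calE,k^*,Z_n)$, working on
the event of Lemma \ref{lemma:exact}. For the break points we have
exactly
\begin{equation}
\label{eq:repgamma}
n(\hatt\gamma_j^--\gamma_{0,j})=\xi_{n,j,k_j^*}
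\quad\text{and}\quad
n(\hatt\gamma_j^+-\gamma_{0,j})=\xi_{n,j,k_j^*+1}.
\end{equation}

Let $p_{n,j}\arr p_j$ be the fraction of covariates in
$G_j(\gamma_0)$. Since $k(\gamma_{0,n})=0$, the average of the
$m(x_i)$ over this window is $a_{0,n,j}$, and that of the $y_i$ is
$a_{0,n,j}+V_{n,j}/(p_{n,j}\rootn)$. The window $G_j(\hatt\gamma)$
differs from it by at most $|k^*|$ observations, whose responses stay
bounded as $n$ grows. This changes the average by $O_\pr(1/n)$, so
\begin{equation}
\label{eq:repa}
\rootn(\hatt a_j-a_{0,n,j})=V_{n,j}/p_j+o_\pr(1).
\end{equation}

Expanding squares gives $H_n(0,t)=\sum_j(p_{n,j}t_j^2-2V_{n,j}t_j)$.
Lemma \ref{lemma:walk} applies to $H_n(s,t)-H_n(0,t)$ on the cube
$[-r,r]^{2d-1}$, for any fixed $\delta\le\delta_0$, with probability
tending to one. There $|k(\gamma_0+s/n)|$ is at most
$\sum_j\{K_{n,j}(r)-K_{n,j}(-r)\}=O_\pr(1)$. Hence, uniformly on the
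cube,
\begin{equation}
\label{eq:repH}
H_n(s,t)=\sum_{j=1}^d(p_jt_j^2-2V_{n,j}t_j)
   +\sum_{j=1}^{d-1}S_j(K_{n,j}(s_j))+o_\pr(1).
\end{equation}
By (\ref{eq:repgamma}) and (\ref{eq:repa}) the rescaled estimators are
$O_\pr(1)$, so they may be inserted in (\ref{eq:repH}). This yields
\begin{equation}
\label{eq:repmin}
Q_n(\hatt\theta)-Q_n(\gamma_0,a_{0,n})
=S(k^*)-\sum_{j=1}^dV_{n,j}^2/p_j+o_\pr(1).
\end{equation}

For the spread, assume a finite fourth moment. Expanding squares once
more,
\begin{equation}
\label{eq:repQ}
\frac{Q_n(\gamma_0,a_{0,n})-n\sigma_{0,n}^2}{\rootn}
=\sigma_0^2W_n-2\sum_{j=1}^d(a_{0,n,j}-a_{0,j})V_{n,j}
=\sigma_0^2W_n+o_\pr(1).
\end{equation}
By (\ref{eq:repmin}) the left side is
$\rootn(\hatt\sigma^2-\sigma_{0,n}^2)+o_\pr(1)$. Also
$\sigma_{0,n}\arr_\pr\sigma_0$, because
$m(x_i)-m(x_i,\theta_{0,n})=\rho(x_i)+o_\pr(1)$ uniformly in $i$. Thus
\begin{equation}
\label{eq:repsigma}
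\rootn(\hatt\sigma-\sigma_{0,n})=\half\sigma_0W_n+o_\pr(1).
\end{equation}

Apart from the $o_\pr(1)$ terms, the right sides of
(\ref{eq:repgamma})--(\ref{eq:repmin}) and (\ref{eq:repsigma}) form
one fixed function of $(\xi_n,\calE,k^*,Z_n)$. In view of
(\ref{eq:argmax}), its value at $(\xi,\calE,k^*,Z)$ is the list of
limits in the theorem. The function is almost surely continuous at
that point. As $k^*$ is integer-valued, this needs comment only for
(\ref{eq:repH}). Almost surely the points $\xi_{j,i}$ in $[-r,r]$ are
finitely many, distinct and different from $\pm r$. Given a sequence
of ordered arrays converging to $\xi$, use in coordinate $s_j$ the
piecewise linear homeomorphism of $[-r,r]$ that carries these points
to their approximants. It tends uniformly to the identity and aligns
the jumps, after which the convergence is uniform. Lemma
\ref{lemma:joint} and the continuous mapping theorem now give
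(i)--(iv) jointly.
\end{proof}

\section{The log-likelihood and the AJIC}
\label{section:ajic}

The limits behind the AJIC of \citet[Section 6]{GHH26} follow from the
same formulae. Let the errors be normal, and write
$\ell_n(\theta,\sigma)=-n\log\sigma-\half Q_n(\theta)/\sigma^2$. A
second-order expansion in $u$, together with (\ref{eq:repQ}), gives
\begin{align*}
&\ell_n(\gamma_0+s/n,a_{0,n}+t/\rootn,\sigma_{0,n}+u/\rootn)
  -\ell_n(\gamma_0,a_{0,n},\sigma_{0,n})\\
&\qquad=uW_n/\sigma_0-u^2/\sigma_0^2
  -\half H_n(s,t)/\sigma_0^2+o_\pr(1)
\end{align*}
uniformly on cubes, so this process converges along with $(H_n,W_n)$.

Let $e_n(\theta,\sigma)$ be $\ell_n(\theta,\sigma)$ minus its
conditional mean given the design. The overshoot for which the AJIC
corrects is
$E_n=e_n(\hatt\theta,\hatt\sigma)-e_n(\theta_{0,n},\sigma_{0,n})$,
that is,
\[
E_n=\half\Bigl(\frac1{\sigma_{0,n}^2}-\frac1{\hatt\sigma^2}\Bigr)
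   \{Q_n(\theta_{0,n})-n\sigma_{0,n}^2\}
   +\frac1{\hatt\sigma^2}
   \sumin\eps_i\{m(x_i,\hatt\theta)-m(x_i,\theta_{0,n})\}.
\]
Apply (\ref{eq:repQ}) and (\ref{eq:repsigma}) to the first term, and
Lemma \ref{lemma:exact} and (\ref{eq:repa}) to the second. This gives
\[
E_n\arr_d\half W^2+\frac1{\sigma_0^2}\sum_{j=1}^d\frac{V_j^2}{p_j}
   +\frac1{\sigma_0^2}\sum_{j=1}^{d-1}U_j,
\]
where $U_j$ is $-\half S_j(k_j^*)$ with the terms $c_{j,1},c_{j,2}$
left out. The mean $\kappa_j$ of $U_j$ exists, since by the
Cauchy--Schwarz inequality
$\E\,|U_j|\le\sigma_\true|\Delta_j|\sum_l[\,|l|\,P\{S_j(l)\le0\}]^{1/2}$,
and these probabilities decay geometrically. The limit has mean
\[
1-\frac{R(\theta_0)^2}{\sigma_0^4}+d\,\frac{\sigma_\true^2}{\sigma_0^2}
+\frac1{\sigma_0^2}\sum_{j=1}^{d-1}\kappa_j .
\]
This is the bias term of the AJIC, with the adjustment from Remark
\ref{remark:compare}, which vanishes under model conditions.

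\section{Concluding remarks}
\label{section:concluding}

We close with three notes on the scope of the argument.

\smallskip
{\sl A. Centring at the population levels.}
We saw that $\hatt a_j$ is within $O_\pr(1/n)$ of the average response
over $G_j(\gamma_0)$. Hence $\rootn(\hatt a_j-a_{0,j})$ is also
asymptotically normal, with variance
$\sigma_\true^2/p_j+p_j^{-2}\int_{G_j(\gamma_0)}\rho^2\,\dd F$.
Outside model conditions the choice of centring therefore matters.

\smallskip
{\sl B. Errors with atoms.}
Continuity of the error distribution was used only to exclude ties in
$S$. Without it, comparing $\hatt\gamma$ with $\gamma_0$ in the proof
of Lemma \ref{lemma:exact} still gives
$S(\hatt k)\le\eta(\delta)|\hatt k|$. By (\ref{eq:growth}) we then have
$\hatt k=O_\pr(1)$, so the rate $n$ is retained.

\smallskip
{\sl C. Matters not treated.}
Our results concern convergence in distribution. As in \citet{GHH26},
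the bias term above is the mean of a limit, and we do not claim
convergence of $\E\,E_n$. Their Bayes estimators and BJIC involve
integrals over the whole parameter space, and are not studied here.

\end{document}
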